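# The Worst-Case Loss of Sparse Marginalization in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider marginalization under a budget: given a Bayesian network $G=(V,E)$, a set $S$ of nodes to remove, and a limit of $d$ parents per node, how much KL divergence must a network on $V\setminus S$ give up? Exact marginalization can turn a tree into a complete graph, so such a limit is often unavoidable. Earlier results bound the loss of particular heuristics, or determine it up to a constant factor for hidden Markov models. We show that for every DAG and every $S$, the worst-case loss is given by a linear program. An algorithm that never sees the parameters achieves this value in expectation, in any prescribed topological order. No Bayesian network or factor graph with the same budget does better: the bound is attained exactly for suitable large state spaces, and up to $O(\log\Delta)$ bits per node in general, where $\Delta$ is the maximum degree. We deduce that a class of bounded-degree DAGs can always be marginalized with linearly many edges and arbitrarily small loss per node if and only if it is hyperfinite.

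## 1 Introduction

A Bayesian network stores one table per node, and the size of each table is exponential in the number of parents. Marginalization is meant to simplify a network by removing nodes that are unobserved or of no interest (Yet & Marsh, 2014). However, the dependence carried by the removed nodes must then be carried by new edges.

Anonymous (n.d.) gives an algorithm that finds the fewest such edges, subject to two requirements: the new network must be able to represent every marginal of the old one, and it must not reverse any ancestral relationship. Even this optimum can be unusable. Removing one node with $n$ children forces a complete graph on those children.

We therefore ask what happens when the optimum cannot be afforded. Suppose that each removed node holds a known number of bits, and that each remaining node may have at most $d$ parents. How many bits of KL divergence are lost in the worst case, and which edges should be kept?

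The closest earlier answer is due to Sharan et al. (2018). For a hidden Markov model with $2^b$ states, predicting from the last $d$ observations loses at most $b/d$ bits per step, and they show that this is tight up to a constant factor. That result is limited to a single graph and a single choice of parents. For general graphs there are upper bounds for deleting edges (van Engelen, 1997; Choi et al., 2005), but they do not say whether another method loses less.

We answer the question for all DAGs and all sets of removed nodes. The answer is a fractional version of the decomposition into bidirected components that underlies exact marginalization. It also shows that several apparent freedoms are of no help in the worst case: choosing the topological order, violating ancestral relationships, using undirected factors, and knowing the parameters. Finally, we use the formula to determine which bounded-degree classes of networks have accurate sparse marginals.

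## 2 Background

### 2.1 Definitions

Let $G=(V,E)$ be a DAG, with parents $Pa(\cdot)$ and children $Ch(\cdot)$. Let $\Delta\ge1$ bound the number of neighbors of each node. The nodes in $S\subsetneq V$ are *removed*, and those in $R=V\setminus S$ are *retained*. Given a topological ordering $\sigma$, we write $A_{<v}$ for the members of $A$ that precede $v$. For a vector $w$, we write $w(A)=\sum_{u\in A}w_u$. Logarithms are in base 2, and $H$ and $I$ denote entropy and mutual information.

Each $s\in S$ has a positive integer *capacity* $b_s$. Let $\mathcal P(G,b)$ be the set of distributions that factorize over $G$ and in which each removed variable $X_s$ has at most $2^{b_s}$ states. A retained variable $X_v$ may have any finite state space $\mathcal X_v$. The marginal of $P$ on $R$ is $P_R$.

A *budget* is a collection $\mathcal F$ of subsets of $R$ that is closed under taking subsets and contains $\{v\}\cup(Pa(v)\cap R)$ for all $v\in R$. The last condition says that we can afford the edges that $G$ already has within $R$.

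A network $G'$ on $R$ is *within budget* if $\{v\}\cup Pa_{G'}(v)\in\mathcal F$ for all $v$. A distribution $Q$ is *within budget* if $Q(x)=\prod_{F\in\mathcal F}\phi_F(x_F)$ for some nonnegative functions $\phi_F$. This includes every distribution represented by a network within budget. The main example is the collection $\mathcal F_d$ of all sets of size at most $d+1$, which allows $d$ parents per node.

### 2.2 Marginalization with loss

The *loss* of a network $G'$ on $R$ is the least value of $\mathrm{KL}(P_R\|Q)$ over all $Q$ that factorize over $G'$. It has the standard expression (Koller & Friedman, 2009)

$$L(P,G')=\sum_{v\in R}H\big(X_v\mid X_{Pa_{G'}(v)}\big)-H(X_R).\tag{1}$$

As an example, take $u_1\to v_1\leftarrow s\to v_2\leftarrow u_2$ and remove $s$. Let $X_{u_1},X_s,X_{u_2}$ be independent uniform bits, and let $X_{v_i}=X_{u_i}\oplus X_s$. Any three retained bits are independent, but the four have even parity. By (1), every network with at most two parents per node loses one bit, just as the empty network does. We will see that worst cases can always be chosen to behave in this way.

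## 3 Related work

### 3.1 Simplifying Bayesian networks

Exact node removal goes back to Shachter (1986), and Yet & Marsh (2014) use it as an abstraction operation alongside edge removal. Anonymous (n.d.) minimizes the number of edges by searching over orderings of the bidirected components of an ancestral graph. Such components also govern the factorization of Tian & Pearl (2002). These works concern zero loss.

For edge removal, Choi et al. (2005) bound the divergence in terms of the entropies of the nodes whose outgoing edges are deleted. Deleting edges and then marginalizing exactly is a natural approach to our problem, but it can be worse than optimal by a factor of $d+1$ (Section A.5).

### 3.2 Information inequalities and codes

Matúš (2009) bounds the largest divergence of an arbitrary distribution from a hierarchical log-linear model, and relates tightness to matroids and secret sharing. Montúfar et al. (2013) survey similar problems. Our hard distributions are codes of the kind that arise there, with the added requirement that $G$ must generate them. We obtain them by random linear network coding (Ho et al., 2006). Baspin (2023) relates the parameters of a code to expansion in its connectivity graph, which is close in spirit to Theorem 5.2.

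Our upper bound combines three known ideas: the chain rule argument of Sharan et al. (2018), averaging over fractional covers (Madiman & Tetali, 2010), and the supermodularity of information about independent sources. Steudel & Ay (2015) use the last of these to bound the entropy of common ancestors, and their bound contains the case $d=0$ of our upper bound for naive Bayes networks.

## 4 Optimal marginalization under a budget

Given $G$, $S$, $b$, $\mathcal F$ and a topological ordering $\sigma$, we will produce a random network $G'$ with the following properties:

(i) $G'$ has nodes $R$ and is within budget.

(ii) Every edge of $G'$ follows $\sigma$, so no ancestral relationship is reversed.

(iii) For every $P\in\mathcal P(G,b)$, the expected loss is at most a number $\Lambda$ that does not depend on $\sigma$.

(iv) No method can guarantee less than $\Lambda$, apart from an additive term that does not grow with the capacities.

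To define $\Lambda$, call any set $B\subseteq V$ a *block*. Its *scope* and its *boundary* are

$$\operatorname{sc}(B)=(B\cup Pa(B))\cap R,\qquad \partial B=(Pa(B)\cap S)\setminus B.$$

A block is *admissible* if $\operatorname{sc}(B)\in\mathcal F$. Subsets of admissible blocks are admissible. The idea is to model the retained nodes of a block jointly, and to pay for the hidden bits that enter it from outside. We place weights $\lambda_B\ge0$ on the admissible blocks and set

$$\Lambda=\min\Big\{\sum_B\lambda_B\,b(\partial B)\ :\ \sum_{B\ni v}\lambda_B=1\ \ (v\in R),\quad \sum_{B\ni s}\lambda_B\le1\ \ (s\in S)\Big\}.\tag{2}$$

The singletons $\{v\}$ with $v\in R$ give a feasible solution. We write $\Lambda_d$ when the budget is $\mathcal F_d$.

Program (2) can have exponentially many variables, so Algorithm 1 solves an equivalent smaller one. Its running time is polynomial in the input size, and hence polynomial in $|V|$ for $\mathcal F_d$ with fixed $d$.

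---

**Algorithm 1** Marginalization under a budget

**Input:** $G$, $S$, $b$, $\sigma$, and the list of maximal sets $F$ of $\mathcal F$.
**Output:** A network $G'$ on $R$.

1. Minimize $\sum_F\sum_{s\in S}b_sz_{F,s}$ over $x_{F,u}\ge 0$ and $z_{F,s}\ge0$, subject to:
   - $\sum_Fx_{F,v}=1$ for $v\in R$, and $\sum_Fx_{F,s}\le1$ for $s\in S$;
   - $x_{F,u}=0$ unless $\operatorname{sc}(\{u\})\subseteq F$;
   - $z_{F,s}\ge x_{F,u}-x_{F,s}$ for each edge $s\to u$ with $s\in S$.
2. For each $v\in R$, draw $F$ with probability $x_{F,v}$ and set $Pa_{G'}(v)=F_{<v}$.
3. Return $G'$.

---

### 4.1 Proof of correctness

We begin with properties (i)–(iii).

**Theorem 4.1.** *The network $G'$ returned by Algorithm 1 is within budget, and its edges follow $\sigma$. For every $P\in\mathcal P(G,b)$,*

$$\mathbb E\,L(P,G')\le\Lambda.$$

*In particular, for each $P$, some such network has loss at most $\Lambda$.*

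Here and below, we outline the argument and leave the full proof to the appendix.

**Proof Sketch.** Write each variable as a function of its parents and independent noise. Use the chain rule to split the information that $X_R$ carries about the removed nodes' noise into shares $r_s$. Then $H(X_R)$ is $r(S)$ plus the entropy that the retained nodes generate themselves.

If we predict the retained nodes of a block $B$ from earlier members of its scope, their additional uncertainty totals at most $r(B\cap S)+b(\partial B)$. We sum this over the weighted blocks. Each removed node has weight at most one, so the shares cancel against $H(X_R)$ and only the boundary terms remain. $\square$

### 4.2 Proof of optimality

Say that $P$ is *hard with gap $\gamma$* if $X_F$ is uniformly distributed for every $F\in\mathcal F$, and $\log|\mathcal X_R|-H(X_R)\ge\gamma$. For such a $P$, every distribution $Q$ within budget has $\mathrm{KL}(P_R\|Q)\ge\gamma$ (Lemma A.3). This applies to networks in any order and to factor graphs, even when they are chosen with full knowledge of $P$.

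**Theorem 4.2.** *Take any $G$, $S$, $b$ and $\mathcal F$.*

*(a) Some $P\in\mathcal P(G,b)$ is hard with gap $\Lambda-4|V|\log(2\Delta)$. Each of its retained variables holds at most $\Delta(\Delta+1)\max_sb_s$ bits.*

*(b) There is a positive integer $t_0$ such that, for every positive multiple $t$ of $t_0$, some $P\in\mathcal P(G,tb)$ is hard with gap $t\Lambda$.*

The value of (2) for capacities $tb$ is $t\Lambda$, so in case (b) the upper and lower bounds are equal.

**Proof Sketch.** The dual of (2) assigns a number of output bits to each retained node, and a number of fresh random bits to each removed node. We build a random linear network with these dimensions. If some $X_F$ is not uniform, we trace a linear dependence backwards through the network, and its support is an admissible block.

The dual constraint for a block bounds the probability that it supports a dependence. Over a large field, a union bound excludes all blocks at once. Over the binary field, we give up $O(\log\Delta)$ bits per node and apply the Lovász local lemma. $\square$

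## 5 Applications

We first evaluate the formula. Call a directed path *hidden* if all of its nodes except the last are removed. Join two retained nodes when some removed node has hidden paths to both, and call the connected components *districts*. These are the bidirected components of the latent projection of $G$. For a district $C$, let $B_C$ consist of $C$ and all removed nodes with a hidden path into $C$.

**Proposition 5.1.** *(a) $\Lambda=0$ if and only if every $B_C$ is admissible.*

*Now let all capacities equal $b$, and let $|R|=n\ge k=d+1$.*

*(b) For a naive Bayes network with its root removed, $\Lambda_d=b(n/k-1)$. The same holds for the graph of a hidden Markov model with its hidden chain removed, when $k$ divides $n$.*

*(c) Let $J$ be a vertex-transitive graph on $R$. Let $G$ consist of one removed root for each edge of $J$, whose children are the ends of that edge. If $e_J(W)$ counts the edges of $J$ leaving $W$, then*

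$$\Lambda_d=\frac{bn}{2}\,\min_{0<|W|\le k}\frac{e_J(W)}{|W|}.$$

Part (a) recovers the component structure of exact marginalization. Part (c) says that, in the symmetric case, the loss is the isoperimetric profile of the confounding graph. It is $bn/k$ on a cycle with $k<n$. On a vertex-transitive expander it remains $\Omega(bn)$ for all $k\le n/2$.

This contrast holds without any symmetry. A class of graphs is *hyperfinite* (Elek, 2007) if, for every $\varepsilon>0$, there is a $k$ such that every member can be cut into components of at most $k$ nodes by deleting at most $\varepsilon|V|$ edges. Edge directions are ignored. Bounded-degree planar graphs are hyperfinite (Lipton & Tarjan, 1980), as are grids of any fixed dimension.

**Theorem 5.2.** *Let $\mathcal C$ be a class of DAGs of bounded degree.*

*(a) Suppose that $\mathcal C$ is hyperfinite. For every $b$ and $\varepsilon>0$ there is a $d$ such that Algorithm 1 with budget $\mathcal F_d$ has expected loss at most $\varepsilon|V|$, for all $G\in\mathcal C$, all $S$, and all $P$ on $G$ whose removed nodes hold at most $b$ bits.*

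*(b) Suppose that $\mathcal C$ is not hyperfinite. Then there is a constant $q$ with the following property. For every $c$, there are $G\in\mathcal C$, a set $S$, and a distribution $P$ on $G$ with at most $q$ states per node, such that every network on $R$ with at most $c|V|$ edges has loss at least $|V|$.*

Whether a class has accurate sparse marginals therefore depends only on its undirected skeletons, although the exact marginals depend heavily on the edge directions.

### 5.1 Limitations and future work

The upper bound holds for all capacities, but the additive term in Theorem 4.2(a) can exceed $\Lambda$ when the removed nodes are binary. We do not determine the worst case in that regime, or when the retained state spaces are prescribed. The exact formula concerns budgets on parent sets, and for a budget on the total number of edges we prove only the dichotomy above. Finally, Algorithm 1 returns a graph, and its tables must still be computed or estimated by sampling.

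## 6 Conclusion

We asked how much is lost when the optimal marginal of a Bayesian network is too dense to use. The worst-case loss is the cost of the cheapest fractional decomposition of the network into affordable blocks. It is achieved in every topological order without looking at the parameters, and linear codes show that it cannot be improved. For bounded-degree classes, it can be made small precisely when the class is hyperfinite.

## 7 Ethics statement

This paper contains only mathematical results and uses no data or human subjects.

## 8 Reproducibility statement

No claim rests on experiments. The appendix proves every result from standard entropy identities, linear programming duality, and the Lovász local lemma.

## References

N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

Anonymous. An optimal algorithm for marginalization in Bayesian networks. Manuscript, n.d.

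N. Baspin. On combinatorial structures in linear codes. arXiv:2309.16411, 2023.

A. Choi, H. Chan, and A. Darwiche. On Bayesian network approximation by edge deletion. *UAI*, 2005.

G. Elek. The combinatorial cost. *L'Enseignement Mathématique*, 53, 2007.

T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi, and B. Leong. A random linear network coding approach to multicast. *IEEE Trans. Inf. Theory*, 52(10), 2006.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 49(5), 2002.

D. Koller and N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.

R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9(3), 1980.

M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory*, 56(6), 2010.

F. Matúš. Divergence from factorizable distributions and matroid representations by partitions. *IEEE Trans. Inf. Theory*, 55(12), 2009.

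G. Montúfar, J. Rauh, and N. Ay. Maximal information divergence from statistical models defined by neural networks. arXiv:1303.0268, 2013.

R. Shachter. Evaluating influence diagrams. *Operations Research*, 34(6), 1986.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.

B. Steudel and N. Ay. Information-theoretic inference of common ancestors. *Entropy*, 17(4), 2015.

J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

R. van Engelen. Approximating Bayesian belief networks by arc removal. *IEEE Trans. Pattern Anal. Mach. Intell.*, 19(8), 1997.

B. Yet and W. Marsh. Compatible and incompatible abstractions in Bayesian networks. *Knowledge-Based Systems*, 62, 2014.

## A Appendix

**Lemma A.1.** *The program in Algorithm 1 has value $\Lambda$. For any feasible $(x,z)$ and $\theta\in[0,1)$, the block $B_{F,\theta}=\{u:x_{F,u}>\theta\}$ has scope contained in $F$, and*

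$$\int_0^1\mathbf 1[u\in B_{F,\theta}]\,d\theta=x_{F,u},\qquad\int_0^1\mathbf 1[s\in\partial B_{F,\theta}]\,d\theta\le z_{F,s}.$$

*Proof.* The scope of a block is the union of the scopes of its nodes, so $\operatorname{sc}(B_{F,\theta})\subseteq F$. The first integral is immediate. The second holds because $s\in\partial B_{F,\theta}$ exactly when $x_{F,s}\le\theta<x_{F,u}$ for some child $u$. Weighting these blocks by $d\theta$ gives a solution of (2) of no greater cost.

Conversely, given $\lambda$, assign each block to one maximal $F$ containing its scope. Among the blocks assigned to $F$, let $x_{F,u}$ be the weight of those containing $u$, and let $z_{F,s}$ be the weight of those with $s$ in their boundary. A block that contains a child of $s$, but not $s$, has $s$ in its boundary. Hence $(x,z)$ is feasible, and its cost is that of $\lambda$. $\square$

**Lemma A.2.** *$\Lambda$ is the maximum of $a(R)-r(S)$ over nonnegative vectors $a$ and $r$ satisfying*

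$$a(B\cap R)\le r(B\cap S)+b(\partial B)\quad\text{for every admissible }B.\tag{3}$$

*The maximum is attained at a rational point.*

*Proof.* This is the dual of (2), except that duality leaves the sign of $a$ free. Deleting retained nodes from a block keeps it admissible and cannot enlarge its boundary. So, if we apply (3) after deleting the nodes with $a_v<0$, we see that replacing negative entries of $a$ by zero preserves feasibility. Rationality holds because the data are integers. $\square$

**Lemma A.3.** *If $P$ is hard with gap $\gamma$ and $Q$ is within budget, then $\mathrm{KL}(P_R\|Q)\ge\gamma$.*

*Proof.* If a factor $\phi_F$ has a zero, the divergence is infinite, since $X_F$ has full support. Otherwise $-\log Q$ is a sum of functions of the $x_F$, so it has the same mean under $P_R$ as under the uniform distribution. By Gibbs' inequality, that mean is at least $\log|\mathcal X_R|$. Subtracting $H(X_R)$ gives the claim. $\square$

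### A.1 Proof of Theorem 4.1

If $x_{F,v}>0$, then $v\in F$, so $\{v\}\cup F_{<v}\in\mathcal F$. The edges follow $\sigma$ by construction. It remains to bound the loss.

Write $X_u=f_u(X_{Pa(u)},U_u)$, where the $U_u$ are independent and finite-valued. For instance, $U_u$ can list one sample of $X_u$ for each configuration of its parents. Put

$$\eta_v=H(X_v\mid X_{Pa(v)})\quad(v\in R),\qquad r_s=I(U_s;X_R\mid U_{S_{<s}})\ge0\quad(s\in S).$$

We use the following observation twice. If $T$ is a function of the noise variables other than $U_v$, and $T$ determines $X_{Pa(v)}$, then $H(X_v\mid T)=\eta_v$.

The observation applies to $T=(X_{R_{<v}},U_S)$. The chain rule then gives $H(X_R\mid U_S)=\eta(R)$. It also gives $I(U_S;X_R)=r(S)$, so

$$H(X_R)=\eta(R)+r(S).\tag{4}$$

Since the noise variables are independent and conditioning reduces entropy, every $A\subseteq S$ satisfies

$$I(U_A;X_R)=\sum_{s\in A}\big[H(U_s)-H(U_s\mid X_R,U_{A_{<s}})\big]\le\sum_{s\in A}\big[H(U_s)-H(U_s\mid X_R,U_{S_{<s}})\big]=r(A).\tag{5}$$

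**Lemma A.4.** *If $\operatorname{sc}(B)\subseteq F\subseteq R$, then*

$$\sum_{v\in B\cap R}\big[H(X_v\mid X_{F_{<v}})-\eta_v\big]\le r(B\cap S)+b(\partial B).$$

*Proof.* Let $A=B\cap S$. Every parent of a node in $B$ lies in $F\cup A\cup\partial B$. Fix $v\in B\cap R$, and let

$$T=(X_{F_{<v}},\,U_A,\,X_{(\partial B)_{<v}}).$$

By induction along $\sigma$, the variable $T$ determines $X_s$ for each $s\in A_{<v}$. It therefore determines $X_{Pa(v)}$, and it does not involve $U_v$. Thus

$$\eta_v=H(X_v\mid T)\ge H(X_v\mid X_{F_{<v}},U_A,X_{\partial B}).$$

The term for $v$ is consequently at most $I(X_v;U_A,X_{\partial B}\mid X_{F_{<v}})$. These quantities are nonnegative, so we may enlarge the sum to all $v\in F$. By the chain rule and (5), the result is

$$I(X_F;U_A,X_{\partial B})\le I(X_R;U_A)+H(X_{\partial B})\le r(A)+b(\partial B).\qquad\square$$

Combining (1), (4), Lemma A.1 and Lemma A.4, we obtain

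$$\begin{aligned}\mathbb E\,L(P,G')&=\sum_F\sum_{v\in R}x_{F,v}\big[H(X_v\mid X_{F_{<v}})-\eta_v\big]-r(S)\\&\le\sum_F\int_0^1\big[r(B_{F,\theta}\cap S)+b(\partial B_{F,\theta})\big]\,d\theta-r(S)\\&\le\sum_{s\in S}r_s\Big(\sum_Fx_{F,s}-1\Big)+\sum_F\sum_{s\in S}b_sz_{F,s}\ \le\ \Lambda.\qquad\square\end{aligned}$$

### A.2 Proof of Theorem 4.2

Fix a field $\mathbb K$ with $q$ elements. Fix also nonnegative integers $m_u$ for $u\in V$ and $\rho_s$ for $s\in S$. Their values are chosen at the end.

The network draws the following vectors independently and uniformly:

- a *seed* $Z_s\in\mathbb K^{\rho_s}$ for each $s\in S$;
- a *key* $K_{vu}\in\mathbb K^{m_u}$ for each edge $v\to u$ with $v\in R$.

Given matrices $M_{us}\in\mathbb K^{m_u\times m_s}$ for the edges $s\to u$ with $s\in S$, and $N_s\in\mathbb K^{m_s\times\rho_s}$ for $s\in S$, define

$$Y_u=\sum_{s\in Pa(u)\cap S}M_{us}Y_s+\sum_{v\in Pa(u)\cap R}K_{vu}+N_uZ_u,\tag{6}$$

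where the last term is omitted for $u\in R$. Set $X_s=Y_s$ for $s\in S$, and $X_v=(Y_v,(K_{vu})_{u\in Ch(v)})$ for $v\in R$. The state spaces are the full vector spaces.

For each fixed choice of matrices, this distribution factorizes over $G$. The vector $X_R$ consists of the keys and $m(R)$ further coordinates, and it is a function of the keys and seeds. Hence

$$\log|\mathcal X_R|-H(X_R)\ge\big(m(R)-\rho(S)\big)\log q.\tag{7}$$

We must choose the matrices so that every $X_F$ with $F\in\mathcal F$ is uniform. Call a nonzero vector $y=(y_u)_{u\in V}$, with $y_u\in\mathbb K^{m_u}$, a *relation* if

$$y_s=\sum_{u\in Ch(s)}M_{us}^\top y_u\quad\text{and}\quad N_s^\top y_s=0\qquad\text{for all }s\in S.\tag{8}$$

Its *support* is $\{u:y_u\ne0\}$. Let $\Gamma$ be the graph joining nodes at distance one or two in the skeleton of $G$. Its degrees are at most $\Delta^2$.

**Lemma A.5.** *If $X_F$ is not uniform for some $F\in\mathcal F$, then there is a relation whose support is admissible and connected in $\Gamma$.*

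*Proof.* The vector $X_F$ is a linear image of the uniform vector of keys and seeds. If it is not uniform, then some nonzero linear form in $X_F$ vanishes identically. Write this form as $\sum_{v\in F}y_v^\top Y_v+\kappa$, where $\kappa$ involves only keys $K_{vu}$ with $v\in F$. The keys are unconstrained, so some $y_v$ is nonzero.

Put $y_v=0$ for $v\in R\setminus F$. Define the $y_s$ in reverse topological order by the first equation of (8). Multiply (6) by $y_u^\top$ and sum over $u\in V$. The terms $y_s^\top Y_s$ cancel, leaving

$$\sum_{v\in F}y_v^\top Y_v=\sum_{s\in S}(N_s^\top y_s)^\top Z_s+\sum_{v\in R}\ \sum_{u\in Ch(v)}y_u^\top K_{vu}.$$

The left side equals $-\kappa$. Comparing coefficients gives $N_s^\top y_s=0$ for all $s$, and $y_u=0$ whenever $u$ has a parent in $R\setminus F$. Thus $y$ is a relation whose support has scope contained in $F$.

The equations for $s$ involve only $\{s\}\cup Ch(s)$, which is a clique of $\Gamma$. So we still have a relation if we keep one $\Gamma$-component of the support and set the other entries to zero. $\square$

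Now draw all matrix entries independently and uniformly. Let $\mathcal E_B$ be the event that some relation has support exactly $B$. By (8), this event depends only on the matrices $M_{us}$ and $N_u$ with $u\in B$.

**Lemma A.6.** *For every block $B$,*

$$\Pr(\mathcal E_B)\le\frac{q^{\,m(B\cap R)-\rho(B\cap S)-m(\partial B)}}{q-1}.$$

*Proof.* A relation is determined by its restriction $y_R$, which must be nonzero. Up to scalars, there are at most $q^{m(B\cap R)}/(q-1)$ candidates for $y_R$ with support $B\cap R$.

Fix one candidate, and compute the $y_s$ in reverse topological order. Step $s$ reveals $N_s$ and the matrices $M_{us}$ for $u\in Ch(s)$, none of which is used in another step. Say that the step succeeds if $N_s^\top y_s=0$, and $y_s$ is nonzero exactly when $s\in B$. Condition on any outcome in which the earlier steps succeed.

- If $s\in\partial B$, then some child has $y_u\ne0$. So $y_s$ is uniform, and the step succeeds with probability $q^{-m_s}$.
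- If $s\in B$, then $N_s^\top y_s$ is uniform given any nonzero $y_s$. So the step succeeds with probability at most $q^{-\rho_s}$.

Multiplying these bounds and summing over the candidates proves the lemma. $\square$

Let $(a,r)$ be a rational optimum in Lemma A.2.

**Part (b).** Let $j_0$ be a common denominator of $(a,r)$. Put $q=2^{|V|+1}$ and $t_0=j_0\log q$. For a multiple $t$ of $t_0$, let $j=t/\log q$, and choose

$$m_v=ja_v\ \ (v\in R),\qquad m_s=jb_s,\quad\rho_s=jr_s\ \ (s\in S).$$

These are integers, and $X_s$ has $2^{tb_s}$ states. By (3) and Lemma A.6, each admissible block has $\Pr(\mathcal E_B)\le1/(q-1)$. There are at most $2^{|V|}<q-1$ blocks, so some choice of matrices avoids all of these events. By Lemma A.5 and (7), the resulting distribution is hard with gap $j\Lambda\log q=t\Lambda$.

**Part (a).** Take $q=2$ and $\tau=\log(6\Delta^4)$, and choose

$$m_v=\max\{0,\lfloor a_v-\tau\rfloor\}\ \ (v\in R),\qquad m_s=b_s,\quad\rho_s=\lceil r_s+\tau\rceil\ \ (s\in S).$$

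Consider the nonempty admissible blocks $B$ that are connected in $\Gamma$. If $B$ contains a node with $m_v=0$, then $\mathcal E_B$ is impossible. Otherwise, (3) and Lemma A.6 give $\Pr(\mathcal E_B)\le2^{-\tau|B|}$.

The Lovász local lemma (Alon & Spencer, 2016, Lemma 5.1.1) concerns finitely many events $\mathcal E_i$, each mutually independent of the other events outside a set $D_i$. It states that they can all be avoided if there are numbers $p_i\in[0,1)$ with $\Pr(\mathcal E_i)\le p_i\prod_{i'\in D_i}(1-p_{i'})$. Here we let $D_B$ consist of the other blocks that meet $B$, and we take $p_B=(3\Delta^4)^{-|B|}$.

A connected set of $i$ nodes containing $u$ is the set visited by some walk in $\Gamma$ of length $2(i-1)$ from $u$. There are therefore at most $\Delta^{4i}$ such sets, and $\sum_{B\ni u}p_B\le\sum_{i\ge1}3^{-i}=1/2$. It follows that

$$p_B\prod_{B'\in D_B}(1-p_{B'})\ \ge\ p_B\prod_{u\in B}\Big(1-\sum_{B'\ni u}p_{B'}\Big)\ \ge\ p_B\,2^{-|B|}=2^{-\tau|B|}.$$

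So all the events can be avoided. By Lemma A.5 and (7), we obtain a hard distribution with gap

$$m(R)-\rho(S)\ge\Lambda-(\tau+1)|V|\ge\Lambda-4|V|\log(2\Delta).$$

Finally, (3) for the block $\{v\}$ gives $m_v\le a_v\le\Delta\max_sb_s$. The variable $X_v$ consists of at most $\Delta+1$ vectors, each of dimension at most $\Delta\max_sb_s$. $\square$

### A.3 Proof of Proposition 5.1

**Part (a).** The blocks $B_C$ are disjoint, cover $R$, and have empty boundaries. If they are admissible, then giving each weight one shows that $\Lambda=0$.

Conversely, take a solution of cost zero, and consider only its blocks of positive weight. Their boundaries are empty. So, if a removed node $s$ has a hidden path to $v\in R$, then every block containing $v$ contains $s$. These blocks have total weight one, so they are exactly the blocks containing $s$. It follows that a block meeting $C$ contains all of $B_C$, which is therefore admissible.

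**Part (b).** In both graphs, take $a_v=b/k$, and let $r$ equal $b$ at the root and zero elsewhere. A block with a retained node either contains the root or has a nonempty boundary. So (3) holds, and $\Lambda_d\ge b(n/k-1)$.

For naive Bayes with root $s$, this cost is attained in Algorithm 1 by $x_{F,v}=1/\binom{n-1}{k-1}$ for $v\in F$ and $x_{F,s}=1/\binom nk$, with $z_{F,s}$ their difference. For the hidden Markov model, it is attained by the $n/k$ blocks of $k$ consecutive time steps.

**Part (c).** Let $J$ have degree $g$. Let $h$ be the stated minimum, attained at $W^*$. A set $W$ touches $(g|W|+e_J(W))/2$ edges of $J$. If $W=B\cap R$, then the removed node of each such edge lies in $B\cup\partial B$. Hence $r_s=b$ and $a_v=b(g+h)/2$ satisfy (3), with value $bnh/2$.

For the upper bound, give equal weights to the images of $W^*$ under the automorphisms of $J$, with total weight $n/|W^*|$. Each vertex is covered with weight one. Each edge $e$ is touched with some weight $t_e\ge1$, and $\sum_et_e=n(g+h)/2$.

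Turn each image into a random block by including the removed node of each touched edge $e$ with probability $1/t_e$, and split its weight accordingly. That node is then covered with weight one and lies in boundaries with weight $t_e-1$. The cost is $b\sum_e(t_e-1)=bnh/2$. $\square$

### A.4 Proof of Theorem 5.2

Let $\Delta\ge2$ bound the degrees in $\mathcal C$. Then $\mathcal F_d$ is a budget whenever $d\ge\Delta$.

**Part (a).** Choose $k$ so that every $G\in\mathcal C$ splits into components of at most $k$ nodes after deleting at most $\varepsilon|V|/b$ edges. For $d=k(\Delta+1)$, these components are admissible blocks, and we give each weight one. Each boundary node of a block has a deleted edge into that block. So $\Lambda_d\le\varepsilon|V|$, and Theorem 4.1 applies.

**Part (b).** We first show that, for a suitable $S$, a cheap solution of (2) yields a cheap way of cutting the whole graph.

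**Lemma A.7.** *For every DAG $G$ of degree at most $\Delta$ and every integer $\ell\ge1$, there is a set $S$ with the following property. For each $d\ge\Delta$, we can cut $G$ into components of at most $\Delta^\ell(d+1)$ nodes by deleting at most*

$$\Delta|V|/\ell+4\Delta^{\ell+1}\Lambda_d$$

*edges, where $\Lambda_d$ is computed with unit capacities.*

*Proof.* Select one outgoing edge at each node that is not a sink. The *depth* of a node is the number of selected edges leading from it to a sink. Let $R_0$ be the smallest of the $\ell$ classes of nodes by depth modulo $\ell$, so that $|R_0|\le|V|/\ell$. Retain $R_0$ and all sinks.

Let $\pi_u$ be the path of selected edges from $u$ to the first retained node $o(u)$, with $o(u)=u$ if $u\in R$. This path has at most $\ell$ nodes. Each *cell* $o^{-1}(v)$ therefore has at most $1+\Delta+\dots+\Delta^{\ell-1}\le\Delta^\ell$ nodes.

Take an optimal $\lambda$ in (2). Let $z_u$ be the weight of the blocks with $u$ in their boundary, so that $z(V)=\Lambda_d$. Consider an edge $s\to u$ with $s\in S$, and put $v=o(s)$ and $w=o(u)$.

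A block that contains the last node of a hidden path, but not the first, has a boundary node on that path. So the blocks containing both $v$ and $s$ weigh at least $1-z(\pi_s)$, and those containing both $w$ and $s$ weigh at least $1-z_s-z(\pi_u)$. All blocks containing $s$ together weigh at most one. Hence the weight $p$ of the blocks containing both $v$ and $w$ satisfies

$$1-p\le z(\pi_s)+z_s+z(\pi_u)\le2\big(z(\pi_s)+z(\pi_u)\big).$$

We now use the rounding of Kleinberg & Tardos (2002). Draw blocks independently with probabilities proportional to $\lambda$, and assign each cell $o^{-1}(v)$ to the first draw that contains $v$. Each draw receives at most $d+1$ cells. The nodes $s$ and $u$ are assigned to different draws with probability

$$1-\frac{p}{2-p}\le2(1-p)\le4\big(z(\pi_s)+z(\pi_u)\big).$$

A node lies on $\pi_u$ only if it shares a cell with $u$. The expected number of separated edges with a removed tail is thus at most $4\Delta\sum_uz(\pi_u)\le4\Delta^{\ell+1}\Lambda_d$. Every other edge has its tail in $R_0$, and there are at most $\Delta|V|/\ell$ of those. Choose an outcome that meets the bound and delete the separated edges. $\square$

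Let $\varepsilon>0$ witness that $\mathcal C$ is not hyperfinite. Put $\ell=\lceil2\Delta/\varepsilon\rceil$ and $\delta=\varepsilon/(8\Delta^{\ell+1})$. Fix an integer $b$ with $b\delta/2\ge1+4\log(2\Delta)$, and let $q=2^{\Delta(\Delta+1)b}$. None of these constants depends on $c$.

Given $c$, choose $d\ge\Delta$ with $\Delta(\Delta+1)c/(d+1)\le\delta/2$. Some $G\in\mathcal C$ cannot be cut into components of at most $\Delta^\ell(d+1)$ nodes by deleting $\varepsilon|V|$ or fewer edges. By Lemma A.7, there is a set $S$ for which $\Lambda_d\ge\delta|V|$ with unit capacities, and so $\Lambda_d\ge b\delta|V|$ with capacities $b$. Let $P$ be given by Theorem 4.2(a). Each of its variables has at most $q$ states.

Let $G'$ be any network on $R$ with at most $c|V|$ edges. A node with at most $d$ parents contributes exactly $\log|\mathcal X_v|$ to the sum in (1). There are at most $c|V|/(d+1)$ other nodes, and each contributes at least $\log|\mathcal X_v|-\log q$. Therefore

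$$L(P,G')\ge b\delta|V|-4|V|\log(2\Delta)-\frac{c|V|}{d+1}\,\Delta(\Delta+1)b\ \ge\ |V|.\qquad\square$$

### A.5 Sub-optimality of deleting edges first

Take a naive Bayes network with $d+2$ children, and remove its root, which has capacity $b$. The exact marginal graph is complete and exceeds the budget $\mathcal F_d$. A method that deletes edges and then marginalizes exactly must therefore isolate some child $v$.

If the root is uniform and every child copies it, this loses at least $I(X_v;X_{R\setminus\{v\}})=b$ bits. By Proposition 5.1(b), Algorithm 1 has expected loss at most $b/(d+1)$ for every choice of parameters.

### A.6 The use of large language models

The results and text of this paper were produced by a large language model. The proofs have not been machine-checked.
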